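\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bF{{\mathbb F}}
\def\bR{{\mathbb R}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\ONE{{\mathbf 1}}
\def\SL{\mathrm{SL}_D(\bR)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title[Density estimation under one differential constraint]
{Minimax density estimation under a single differential constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study density estimation on $\bR^D$ under $L^2$-risk when the only information is an $L^2$ bound on one homogeneous differential operator of order $S$ applied to the density, for instance its top mixed derivative. We prove that the classical Sobolev exponent $2S/(2S+D)$ is attainable if and only if the symbol has real log canonical threshold $D/S$. In that case we find the exact minimax rate, logarithm included. One affine equivariant estimator attains it for all such operators of bounded order, although kernel estimators can be inconsistent. For powers of the wave operator, the minimax exponent is the classical one multiplied by $D/(2D-2)$.
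\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Let $X_1,\dots,X_n$ be independent observations from a probability density function (pdf) $f$ on $\bR^D$, $D\ge2$. If all derivatives of $f$ of order $S$ are bounded in $L^2$, the minimax value of $\bE_f\|\hat f-f\|_2^2$ has order
\begin{equation}\label{classical}
n^{-2S/(2S+D)}.
\end{equation}
We ask how much of this information is needed. Suppose that just one derivative, such as $\partial_1\cdots\partial_Df$, or one system of linear combinations of derivatives of order $S$, is bounded in $L^2$. Nothing is assumed about the other derivatives, the supremum or the tails of $f$. When is the exponent in (\ref{classical}) still attainable? Must the statistician know which operator is bounded?

\subsection{Literature Review}
The question comes from the work of Cleanthous, Georgiadis and Porcu \cite{CGP} on dominating mixed smoothness over $\bR^{d_1}\times\bR^{d_2}$. They state the rate (\ref{classical}) for kernel estimators, with $S=s_1+s_2$, $D=d_1+d_2$ and a constant which, for $L^2$-risk, involves only the top mixed derivatives. They conclude that smoothness in one variable compensates for roughness in the other, and they raise the problem of adaptation. Their upper bound does not hold as stated; see Section \ref{S:comp}.

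Estimation under the \emph{full} mixed norm on a cube is studied in \cite{Ding,Lin,Neu}. For densities with unbounded support and isotropic or anisotropic smoothness, see \cite{GL,JL,RRT}. Ammous, Dedecker and Duval \cite{ADD} adapt to anisotropy in unknown directions, with a logarithmic loss, by thresholding the empirical characteristic function. Lepski and Rebelles \cite{LR} treat independent coordinates after an unknown rotation.

Constraints given by a differential operator appear in regression on bounded domains, where they supplement a Sobolev condition \cite{DBBB}. Doum\`eche \cite{Dou} obtains minimax rates in that setting for elliptic and hyperbolic operators. Allard and B\"olcskei \cite{AB} study minimax risks for hypoelliptic operators through volumes of level sets of the symbol. In our problem the frequencies at which the symbol is small may have infinite volume, and no second assumption cuts them off.

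Our estimator uses the ridgelet transform of Murata \cite{Mu} and Cand\`es \cite{Ca1}. It builds on density estimation from projections \cite{OP}, ridgelet thresholding \cite{Ca2} and block thresholding \cite{HKP}. Discarding coefficients that are supported by few observations is in the spirit of \cite{JL,RRT}.

\subsection{Our Contribution}
Let $P$ be the symbol of the operator. We obtain the following results.

$(\alpha)$ The exponent in (\ref{classical}) is attainable if and only if $|P|^{-a}$ is locally integrable for all $0<a<D/S$. The exact rate is then $(\log^kn/n)^{2S/(2S+D)}$, with an explicit integer $k$ (Theorem \ref{T:minimax}).

$(\beta)$ A single estimator, which uses only an upper bound for $S$, attains all these rates with no loss in the logarithm (Theorems \ref{T:oracle} and \ref{T:upper}).

$(\gamma)$ The top mixed derivative over $\nu\ge2$ blocks of variables falls under $(\alpha)$, with $k=\nu-1$, when the ratios $s_i/d_i$ agree. Otherwise its minimax risk is infinite. In both cases no sequence of kernel estimators is uniformly consistent (Theorem \ref{T:negative} and Corollary \ref{C:mixed}).

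$(\delta)$ For powers of the wave operator with $D\ge3$, and of every other nondegenerate indefinite quadratic form, the condition in $(\alpha)$ fails. We determine the minimax exponent there too (Theorem \ref{T:wave}).

The main new ingredient is Lemma \ref{L:ellipsoid}: the frequencies that define a heavy slab through a typical observation lie, up to a small set, in one ellipsoid of controlled volume.

Section \ref{S:back} collects notation and known tools, and Section \ref{S:res} states the results. Sections \ref{S:upper} and \ref{S:lower} prove the upper and lower bounds. Section \ref{S:final} lists what remains open.

\section{Background}\label{S:back}

\subsection{Analysis background}
We write $\cF f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. The Lebesgue measure of $A$ is $|A|$, and $B(R)$ is the ball of radius $R$ about the origin. Positive constants $c,C$ may depend on $D$, $P$ and fixed auxiliary functions, but never on $n$, $f$ or $\xi$.

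\begin{definition}
A \emph{symbol of degree} $S\ge1$ is a nonzero map $P:\bR^D\to\mathbb C^q$ whose components are homogeneous polynomials of degree $S$. For any polynomial map $P$ and $r>0$, put
\begin{align*}
\bF(P,r)&:=\{f\in L^2(\bR^D):\ f\text{ is a pdf},\ \|P\cF f\|_2\le r\},\\
\cR_n(P,r)&:=\inf_{\tilde f}\sup_{f\in\bF(P,r)}\bE_f\|\tilde f-f\|_2^2,
\end{align*}
where $\tilde f$ ranges over all estimators based on $n$ observations.
\end{definition}

The constraint says that $\|P(\partial/2\pi i)f\|_2\le r$. Set $\|P\|:=\max_{B(1)}|P|$ and $\Sigma(\lambda):=\{|P|\le\lambda\}$. For a symbol of degree $S$, linear changes of variables give
\begin{equation}\label{scaling}
\cR_n(P,r)=r^{\frac{2D}{2S+D}}\cR_n(P,1),\qquad \cR_n(P\circ g,r)=\cR_n(P,r),\quad g\in\SL.
\end{equation}

\noindent{\em Volumes of sublevel sets.} By resolution of singularities \cite[Chapter 7]{AGV}, there are a rational $\alpha>0$ and an integer $0\le k\le D-1$ such that $|\Sigma(t)\cap B(1)|\asymp t^\alpha\log^k(1/t)$ as $t\to0$. The number $\alpha=\sup\{a:|P|^{-a}\in L^1_{\rm loc}\}$ is the \emph{real log canonical threshold} of $P$. By homogeneity,
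\begin{equation}\label{volume}
\Phi(R):=|\Sigma(1)\cap B(R)|\asymp R^{D-S\alpha}\log^kR,\qquad R\ge2.
\end{equation}
Since $\Phi$ is nondecreasing, $\alpha\le D/S$.

\begin{definition}
A symbol is \emph{admissible} if $\alpha=D/S$.
\end{definition}

\noindent{\em Remez's inequality} \cite{BG}. For a real polynomial $F$ of degree at most $d$ and a ball $B$,
\begin{equation}\label{Remez}
|B\cap\{|F|\le1\}|\le C(D,d)\,|B|\,(\textstyle\sup_B|F|)^{-1/d}.
\end{equation}

\noindent{\em Semi-algebraic functions} \cite[Chapter 2]{BCR}. A function defined by polynomial inequalities and quantifiers over real variables is semi-algebraic. A real-valued semi-algebraic function of $R$ is at most $R^C$ for large $R$.

\subsection{Statistics background}
We use five standard results.

$(\alpha)$ \emph{Esseen's inequality} \cite{Es}. If $X$ has pdf $f$, then
$$\sup_a\bP(|\xi\cdot X-a|\le1)\le C\int_{-1}^1|\cF f(\rho\xi)|\,d\rho.$$

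$(\beta)$ \emph{The Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th one, then $\Var Z\le\sum_i\bE(Z-Z_i)^2$.

$(\gamma)$ \emph{Self-bounding functions} \cite[Theorem 1]{MR}. Let $Z\ge0$ be such a function and $Z_i$ its infimum over the $i$th variable. If $Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le2Z$, then $\bP(Z\le\bE Z/2)\le e^{-\bE Z/20}$. Hence, for every $N\ge1$,
\begin{equation}\label{selfb}
\bE(1+Z)^{-N}\le C(N)(\bE Z)^{-N}.
\end{equation}

$(\delta)$ \emph{Bennett's inequality} \cite[Theorem 2.9]{BLM}. Let $Y$ be a sum of independent centered variables bounded by $\zeta$ in absolute value, with $\Var Y\le V$. Then $\bP(|Y|\ge t\zeta)\le2(eV/(t\zeta^2))^t$. Integrating over $t\ge\max(D+1,e^2)$ when $V\le\zeta^2$, and using $\bE Y^2\le V$ otherwise, we get
\begin{equation}\label{Bennett}
\bE(|Y|-C\zeta)_+^2\le C\min(V,\,V^{D+1}\zeta^{-2D}).
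\end{equation}

$(\varepsilon)$ \emph{Fano's method} \cite[Theorem 2.5]{Ts}. Suppose that a class contains pdf's $f_0,\dots,f_M$, $M\ge2$, at mutual $L^2$-distance at least $\epsilon$, and that $n\,\mathrm{KL}(f_j,f_0)\le\frac1{16}\log M$ for all $j$. Then its minimax risk is at least $c\epsilon^2$.

\section{Results}\label{S:res}

\subsection{Motivation}
Estimating $\cF f$ on $\Sigma(\lambda)$ by the empirical characteristic function gives the risk bound $r^2\lambda^{-2}+|\Sigma(\lambda)|/n$. Already for $P(\xi)=\xi_1\xi_2$ this bound is infinite. No fixed truncation can help, because $\bF(P,r)$ is invariant under $(x_1,x_2)\mapsto(tx_1,x_2/t)$. Moreover, one member of the class may be a mixture of many bumps, each with its own value of $t$. The frequencies in use should therefore depend on the data and on the location.

\subsection{The estimator}
Fix an integer $S_*\ge1$ and put $N:=D+2S_*$. Fix a nonzero real $\psi\in C_c^\infty(-\frac12,\frac12)$ with $|\psi|\le1$ and $\int t^j\psi(t)dt=0$ for $0\le j<N$. The ridgelet transform is
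$$Wf(\xi,b):=\int\psi(\xi\cdot x-b)f(x)\,dx,\qquad \xi\in\bR^D\setminus\{0\},\ b\in\bR.$$
Plancherel's theorem in $b$ gives, for $f\in L^1\cap L^2$,
\begin{equation}\label{slice}
\int|Wf(\xi,b)|^2db=\int|\cF\psi(\rho)|^2|\cF f(\rho\xi)|^2d\rho.
\end{equation}
Integration in $\xi$ yields $\|Wf\|_2^2=c_\psi\|f\|_2^2$ with $c_\psi:=\int|\cF\psi(\rho)|^2|\rho|^{-D}d\rho$. Thus $c_\psi^{-1/2}W$ extends to an isometry of $L^2(\bR^D)$ into $L^2(\bR^{D+1})$.

Let $n\ge2N+4$. Form disjoint groups of observations, numbered $j=0,\dots,N+1$, each of size $m:=\lfloor n/(N+2)\rfloor$. Fix $\xi\ne0$. Let $n_j(b)$ be the number of points of group $j$ in the slab $\{x:|\xi\cdot x-b|\le\frac12\}$, and put
$$w_j(b):=\frac{\ONE\{n_j(b)\ge2\}}m\sum_{i\in\text{group }j}\psi(\xi\cdot X_i-b),\qquad Z:=\int(n_0(b)-1)_+\,db.$$
Slabs that contain a single point are thereby discarded. With norms and inner products taken in $L^2(\bR,db)$, let $\cK$ be the event that
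\begin{equation}\label{keep}
m^2\|w_0\|^2\ge1+Z\quad\text{and}\quad\langle w_j,w_0\rangle\ge\tfrac12\|w_0\|^2\ \text{ for }j=1,\dots,N+1.
\end{equation}

\begin{definition}\label{D:est}
Set $\hat\theta(\xi,\cdot):=w_0\ONE_{\cK}$ for each $\xi\ne0$, and $\hat f_n:=c_\psi^{-1}W^*\hat\theta$. If $\hat\theta\notin L^2(\bR^{D+1})$, set $\hat f_n:=0$.
\end{definition}

Replacing each $X_i$ by $AX_i+x_0$, with $A$ invertible, turns $\hat\theta(\xi,b)$ into $\hat\theta(A^T\xi,b-\xi\cdot x_0)$. The transform $Wf$ changes in the same way. Hence $\hat f_n$ is affine equivariant.

\subsection{Upper bounds}
Let $X$ have pdf $f$ and put $p(\xi,b):=\bP(|\xi\cdot X-b|\le\frac12)$. The stochastic term and the bias at $\xi$ are measured by
$$v(\xi):=\int\min\Big(p(\xi,b)^2,\frac{p(\xi,b)}m\Big)db,\qquad
\beta(\xi):=\int\min(1,|\rho|^N)\,|\cF f(\rho\xi)|^2d\rho.$$

\begin{theorem}\label{T:oracle}
For every pdf $f\in L^2(\bR^D)$,
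$$\bE_f\|\hat f_n-f\|_2^2\le C\int_{\bR^D}\min\big(v(\xi),\beta(\xi)\big)\,d\xi.$$
\end{theorem}

\begin{theorem}\label{T:upper}
Let $P$ be an admissible symbol of degree $S\le S_*$, with $k$ as in (\ref{volume}). Then, for all $r>0$ and $n\ge2N+4$,
$$\sup_{f\in\bF(P,r)}\bE_f\|\hat f_n-f\|_2^2\le C\Big(\frac{r^{D/S}\log^kn}n\Big)^{\frac{2S}{2S+D}}.$$
\end{theorem}

\subsection{Minimax density estimation}
Our main theorem shows that these rates are exact and that admissibility is necessary.

\begin{theorem}\label{T:minimax}
Let $P$ be a symbol of degree $S$.

(i) If $P$ is admissible, then for large $n$, uniformly in $r>0$,
$$\cR_n(P,r)\asymp\Big(\frac{r^{D/S}\log^kn}n\Big)^{\frac{2S}{2S+D}}.$$

(ii) If $P$ is not admissible, there is $c>0$ such that $\cR_n(P,1)\ge n^{-\frac{2S}{2S+D}+c}$ for large $n$.
\end{theorem}

The orbit of $P$ under $\SL$ gives two further obstructions.

\begin{theorem}\label{T:negative}
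Let $P$ be a symbol.

(i) If $\inf_{g\in\SL}\|P\circ g\|=0$, then $\cR_n(P,r)=\infty$ for all $n$ and $r$.

(ii) Suppose that $\|P\circ g_j\|$ is bounded for some $g_j\in\SL$ with $\|g_j\|\to\infty$. Then there is $c>0$ such that, for every $n$ and every $K\in L^2(\bR^D)$, the estimator $n^{-1}\sum_iK(\cdot-X_i)$ has maximum risk at least $c$ over $\bF(P,1)$.
\end{theorem}

For mixed derivatives along arbitrary subspaces we obtain a dichotomy.

\begin{corollary}\label{C:mixed}
Let $|P(\xi)|\asymp\prod_{i=1}^\nu|\pi_i\xi|^{s_i}$, with nonzero linear maps $\pi_i$ and integers $s_i\ge1$. If
\begin{equation}\label{balance}
\sum_{i:\ \pi_iU=\{0\}}s_i\le\frac SD\codim U\qquad\text{for every subspace }U\subset\bR^D,
\end{equation}
then $P$ is admissible. Otherwise $\cR_n(P,r)=\infty$.

For the top mixed derivative $\nabla_1^{s_1}\cdots\nabla_\nu^{s_\nu}$ on $\bR^{d_1}\times\dots\times\bR^{d_\nu}$, condition (\ref{balance}) means that $s_1/d_1=\dots=s_\nu/d_\nu$, and then $k=\nu-1$. If $\nu\ge2$, Theorem \ref{T:negative}(ii) applies.
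\end{corollary}

\begin{remark}
$(\alpha)$ Factoring the binary form $|P|^2$ shows that Corollary \ref{C:mixed} covers every symbol in the plane. The minimax risk has order $(\log n/n)^{2/3}$ for $\partial_1\partial_2$ and order $n^{-3/4}$ for $\partial_1\partial_2(\partial_1+\partial_2)$. It is infinite for $\partial_1^4\partial_2$.

$(\beta)$ Let $P$ be real and scalar, with a nonempty zero set on the unit sphere on which $\nabla P\neq0$. Then $\alpha=\min(1,D/S)$, so $P$ is admissible exactly when $S\ge D$. We have $k=1$ if $S=D$, and $k=0$ if $S>D$.
\end{remark}

\subsection{Further results for non-admissible symbols}
A polynomial rate may persist without admissibility. The next upper bound uses a different estimator.

\begin{theorem}\label{T:wave}
Let $D\ge3$, let $Q$ be a real nondegenerate indefinite quadratic form on $\bR^D$, and let $P=Q^s$, $S=2s$. Put
$$\vartheta:=\frac D{2D-2}\cdot\frac{2S}{2S+D}.$$
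Then $c\,(n\log n)^{-\vartheta}\le\cR_n(P,1)\le Cn^{-\vartheta}$ for large $n$.
\end{theorem}

Degenerate forms fall under Theorem \ref{T:negative}(i). Definite forms, and indefinite forms in the plane, are admissible. The minimax exponent is thus determined for all powers of real quadratic forms.

\subsection{Comparison with other smoothness spaces}\label{S:comp}
Let $W_2^{(s_1,\dots,s_\nu)}(r)$ be the class of \cite{CGP}. It consists of the pdf's on $\bR^{d_1}\times\dots\times\bR^{d_\nu}$ with $\sum_{|\alpha_i|\le s_i}\|\partial_1^{\alpha_1}\cdots\partial_\nu^{\alpha_\nu}f\|_2\le r$.

\begin{corollary}\label{C:full}
Fix $r>0$. Let $\bar s:=\min_is_i/d_i$, and suppose that the minimum is attained by $\ell$ indices. The minimax risk over $W_2^{(s_1,\dots,s_\nu)}(r)$ has order $(\log^{\ell-1}n/n)^{2\bar s/(2\bar s+1)}$. It is attained by $\hat f_n$ if $\sum_is_i\le S_*$.
\end{corollary}

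Rates of this form are familiar on the cube \cite{Ding,Lin,Neu}. The point here is that $\hat f_n$ needs neither the orders nor the blocks, and by equivariance it does not need the coordinate system.

For $\nu\ge2$ this rate is always slower than (\ref{classical}), contrary to \cite[Theorem 3.2]{CGP} with $p=2$. The bias computation there drops the Taylor remainders with $|\alpha_1|=s_1$, $\alpha_2=0$ and with $\alpha_1=0$, $|\alpha_2|=s_2$, which vanishing moments do not cancel. Corollary \ref{C:mixed} says exactly when the top mixed derivative does give the exponent proposed in \cite{CGP}.

\section{Proofs of the upper bounds}\label{S:upper}

\subsection{Estimation of the bias}
Let $H\ge0$ satisfy $H(\rho\xi)=|\rho|^jH(\xi)$, with $0\le j\le2S_*$. A change of variables gives
$$\int H\beta=\int\min(1,|\rho|^N)|\rho|^{-D-j}d\rho\int H|\cF f|^2\le4\int H|\cF f|^2.$$
In particular $\beta$ is integrable. If each component of $P$ is homogeneous of some degree at most $S_*$, it follows that
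\begin{equation}\label{bias}
\int_{\bR^D\setminus\Sigma(\lambda)}\beta\le4\lambda^{-2}\|P\cF f\|_2^2.
\end{equation}

\subsection{Estimation of the stochastic term}
Define
$$q(\xi,x):=\bP\big(|\xi\cdot(X-x)|\le1\big),\qquad G_t(x):=\{\xi:\ q(\xi,x)>t\}.$$
If $|\xi\cdot x-b|\le\frac12$, then $p(\xi,b)\le q(\xi,x)$. Hence $\int p\min(p,\tau)\,db\le\bE\min(q(\xi,X),\tau)$ for $\tau>0$. For every measurable $\Sigma\subset\bR^D$, Fubini's theorem gives
\begin{equation}\label{layer}
\int_\Sigma\int\min(p^2,\tau p)\,db\,d\xi\le\int_0^\tau\bE|\Sigma\cap G_t(X)|\,dt.
\end{equation}
Let $M_\Sigma(V)$ be the supremum of $|\Sigma\cap E|$ over all ellipsoids $E$ centered at the origin with $|E|\le V$. The next lemma allows us to replace the volume of $\Sigma$ by $M_\Sigma$.

\begin{lemma}\label{L:ellipsoid}
There is $C=C(D)$ such that, for every pdf $f\in L^2$, every measurable $\Sigma$ and $0<t\le1$,
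$$\bE|\Sigma\cap G_t(X)|\le2t\|f\|_2^2+M_\Sigma\big(Ct^{-C}\|f\|_2^2\big).$$
\end{lemma}

\begin{proof}
Replacing $(X,\Sigma)$ by $(aX,\Sigma/a)$ multiplies both sides by $a^{-D}$. We may thus assume that $\|f\|_2=1$.

\smallskip
\textit{Step 1. A common set of finite volume.} Every $G_t(x)$ lies in
$$G^*:=\{\xi:\ \textstyle\sup_a\bP(|\xi\cdot X-a|\le1)>t\}.$$
For $\xi\in G^*$, Esseen's inequality, the bound $|\cF f|\le1$ and Cauchy--Schwarz give $\int_{ct\le|\rho|\le1}|\cF f(\rho\xi)|^2d\rho\ge ct^2$. The integral of the left side over all $\xi$ is at most $Ct^{1-D}$. Hence $|G^*|\le Ct^{-D-1}$.

\smallskip
\textit{Step 2. Large determinants are rare.} For fixed $\xi$, the function $a\mapsto\bP(|\xi\cdot X-a|\le1)$ has integral $2$. So the condition $\xi\in G_t(x)$ confines $\xi\cdot x$ to a set of measure at most $2/t$. For linearly independent $\xi_1,\dots,\xi_D$, the points $x$ with $\xi_1,\dots,\xi_D\in G_t(x)$ therefore fill a volume of at most $(2/t)^D/|\det(\xi_1,\dots,\xi_D)|$. The probability that $X$ is such a point is at most the square root of this number.

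Let $A(x)$ be the measure of the set of tuples in $G_t(x)^D$ with $|\det|>\Delta$. By Fubini's theorem, $\bE A(X)\le|G^*|^D(2/t)^{D/2}\Delta^{-1/2}$. By Step 1 and Markov's inequality, we can choose $\Delta=Ct^{-C}$ so that
\begin{equation}\label{badx}
|G^*|\;\bP\big(A(X)\ge(t/D)^D\big)\le t.
\end{equation}

\smallskip
\textit{Step 3. Construction of the ellipsoid.} Fix $x$ with $A(x)<(t/D)^D$ and write $G=G_t(x)$. We claim that $|G\setminus E|\le t$ for a centered ellipsoid $E$ of volume at most $C\Delta$. We may assume that $|G|>t$.

For a proper subspace $U$, let $d(U)$ be the least $d$ for which
$$G(U):=\{\xi\in G:\ \dist(\xi,U)>d\}$$
has measure exactly $t/D$. Consider the tuples with $\xi_i\in G(U_{i-1})$ for all $i$, where $U_0=\{0\}$ and $U_i=\mathrm{span}(\xi_1,\dots,\xi_i)$. They form a set of measure $(t/D)^D>A(x)$, so one of them has $|\det|\le\Delta$. For this tuple,
$$\prod_id(U_{i-1})\le\prod_i\dist(\xi_i,U_{i-1})\le\Delta.$$
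Let $e_1,\dots,e_D$ be its Gram--Schmidt basis. Any $\xi\in G\setminus\bigcup_iG(U_{i-1})$ satisfies $|\xi\cdot e_i|\le\dist(\xi,U_{i-1})\le d(U_{i-1})$ for all $i$. Thus, apart from a set of measure at most $t$, $G$ lies in a centered box of volume at most $2^D\Delta$. This proves the claim.

For such $x$ we get $|\Sigma\cap G_t(x)|\le t+M_\Sigma(C\Delta)$. By (\ref{badx}), the remaining $x$ contribute at most $t$ to the expectation.
\end{proof}

The ellipsoid may be arbitrarily eccentric, so we need a version of (\ref{volume}) that is uniform in its shape.

\begin{lemma}\label{L:uniform}
If $P$ is admissible, then $M_{\Sigma(\lambda)}(V)\le C\lambda^{D/S}\log^k(2+V)$ for all $\lambda\ge1$ and $V>0$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\lambda=1$. It suffices to bound
$$|\Sigma(1)\cap gB(R)|=|\{|P\circ g|\le1\}\cap B(R)|$$
by $C\log^kR$ for $g\in\SL$ and large $R$. If $\|P\circ g\|>R^{DS}$, this volume is at most $C$, by (\ref{Remez}) applied to $|P\circ g|^2$.

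Let $T(R)$ be the infimum of the numbers $T$ with the following property: for each $g\in\SL$ with $\|P\circ g\|\le R^{DS}$, there is $g'\in\SL$ with $\|g'\|\le T$ and $\|P\circ g-P\circ g'\|\le R^{-S}$. A bounded set of polynomials of degree $S$ contains a finite $R^{-S}$-net, so $T(R)$ is finite. The function $T$ is semi-algebraic, and hence $T(R)<R^C$ for large $R$. For $g,g'$ as above, $|P\circ g-P\circ g'|\le1$ on $B(R)$. The volume in question is therefore at most
$$|\Sigma(2)\cap g'B(R)|\le|\Sigma(2)\cap B(R^{C+1})|\le C\log^kR,$$
by (\ref{volume}).
\end{proof}

\begin{lemma}\label{L:Nash}
If $P$ is admissible of degree $S\le S_*$, then $\bF(P,1)$ is bounded in $L^2$.
\end{lemma}

\begin{proof}
We have $|Wf|\le p\le1$, and $\|Wf(\xi,\cdot)\|^2\le C\beta(\xi)$ by (\ref{slice}). Use (\ref{bias}) outside $\Sigma(1)$, and (\ref{layer}) with $\tau=1$ inside. For $0<a\le1$ we have $G_t\subset G_{at}$, so the last two lemmas give
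$$c_\psi\|f\|_2^2\le C+\int_0^1\bE|\Sigma(1)\cap G_{at}(X)|\,dt\le C+a\|f\|_2^2+C(a)\log^k(2+\|f\|_2^2).$$
Fixing $a<c_\psi$ bounds $\|f\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{T:oracle}}
Fix $\xi\ne0$ and drop it from the notation. Write $\theta:=Wf(\xi,\cdot)$. Since $c_\psi^{-1/2}W$ is an isometry and $\beta$ is integrable, it suffices to prove that
\begin{equation}\label{goal}
\bE\|\hat\theta-\theta\|^2\le C\min(v,\beta).
\end{equation}
Put $u(b):=\min(p(b)^2,p(b)/m)$, $p^*:=\max p$ and $u^*:=\max u$, so that $v=\int u$. One half of a heaviest slab has mass at least $p^*/2$. Consequently,
\begin{equation}\label{peak}
p\ge p^*/2\ \text{ on an interval of length }1/2,\qquad v\ge u^*/8.
\end{equation}

\smallskip
\textit{Step 1. Moments of $w_j$.} We show that, for every $e\in L^2(\bR)$,
\begin{equation}\label{moments}
\|\bE w_j\|\le\|\theta\|,\qquad\bE\|w_j-\theta\|^2\le6v,\qquad\Var\langle w_j,e\rangle\le4u^*\|e\|^2.
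\end{equation}
The first bound follows from $\bE w_j=\theta\,(1-(1-p)^{m-1})$.

For the second, fix $b$. The variable $w_j(b)$ is within $1/m$ of the empirical mean, which has variance at most $p/m$. If $mp\ge1$, this gives $\bE(w_j-\theta)^2\le4p/m$. If $mp<1$, use $w_j^2\le2n_j(n_j-1)/m^2$ and $|\theta|\le p$ to get $\bE(w_j-\theta)^2\le6p^2$.

For the third, delete $X_i$ from the group, keeping the factor $1/m$. This changes $w_j(b)$ by at most $2/m$, and only if the slab at $b$ contains $X_i$ and another point. Such $b$ form a set of measure at most $1$, and each $b$ belongs to it with probability at most $p\min(1,mp)=mu$. By Cauchy--Schwarz, the change in $\langle w_j,e\rangle$ has second moment at most $(4/m)\int e^2u$. The Efron--Stein inequality completes the proof of (\ref{moments}).

\smallskip
\textit{Step 2. Moments of $Z$.} The variable $(n_0-1)_+$ lies between $\frac12n_0\ONE\{n_0\ge2\}$ and $n_0\ONE\{n_0\ge2\}$. The latter has mean $mp(1-(1-p)^{m-1})\asymp m^2u$. Hence $\bE Z\asymp m^2v$.

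The infimum $Z_i$ is reached by moving $X_i$ far away in the direction $\xi$. Thus
$$Z-Z_i=\big|\{b:\ |\xi\cdot X_i-b|\le\tfrac12,\ n_0(b)\ge2\}\big|\le1,$$
and $\sum_i(Z-Z_i)=\int n_0\ONE\{n_0\ge2\}\le2Z$. By (\ref{selfb}),
\begin{equation}\label{negmom}
\bE(1+Z)^{-N}\le C(m^2v)^{-N}.
\end{equation}

\smallskip
\textit{Step 3. The bound by $v$.} By (\ref{moments}), $\bE\|\hat\theta-\theta\|^2\le6v+\|\theta\|^2\,\bP(\cK^c)$.

Suppose that $\|\theta\|\ge2/m$. Then (\ref{keep}) holds as soon as $\|w_j-\theta\|\le\|\theta\|/10$ for all $j$ and $Z\le m^2\|\theta\|^2/2$. Markov's inequality gives $\bP(\cK^c)\le Cv/\|\theta\|^2$.

Suppose that $\|\theta\|<2/m$. If $p^*\le1/m$, then $\|\theta\|^2\le\int p^2=v$. Otherwise $u^*\ge m^{-2}$, and (\ref{peak}) gives $\|\theta\|^2\le32v$. In all cases $\bE\|\hat\theta-\theta\|^2\le Cv$.

\smallskip
\textit{Step 4. The cost of keeping noise.} Condition on group $0$, and suppose that $\|w_0\|>4\|\theta\|$. For $j\ge1$, the conditional mean of $\langle w_j,w_0\rangle$ is at most $\|w_0\|^2/4$. By (\ref{moments}) and Chebyshev's inequality, each of the $N+1$ independent conditions on inner products in (\ref{keep}) has probability at most $64u^*/\|w_0\|^2$. On $\cK$ we also have $\|w_0\|^{-2}\le m^2/(1+Z)$. With $L:=v/u^*\ge1/8$, inequality (\ref{negmom}) gives
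\begin{equation}\label{false}
\bE\|\hat\theta\|^2\le16\|\theta\|^2+(64u^*)^{N+1}m^{2N}\,\bE(1+Z)^{-N}\le16\|\theta\|^2+Cu^*L^{-N}.
\end{equation}

\smallskip
\textit{Step 5. The bound by $\beta$.} We know that $\|\theta\|^2\le C\beta$. By (\ref{false}), it remains to show that $u^*L^{-N}\le C\beta$.

For $0<\tau<1$ we have $u\ge\tau^2u^*$ on $\{p\ge\tau p^*\}$, so this set has measure at most $L/\tau^2$. Take a Schwartz function $\chi$ with $0\le\cF\chi\le1$ and $\cF\chi=1$ on $[-1,1]$, and put $\chi_R=R^{-1}\chi(\cdot/R)$. Then
$$|\chi_R*p|\le p^*\Big(\tau\|\chi\|_1+\frac{L\|\chi\|_\infty}{\tau^2R}\Big)\le\frac{p^*}4$$
for a small constant $\tau$ and $R=CL\ge1$. Since $|\cF p(\rho)|\le|\cF f(\rho\xi)|$, we obtain from (\ref{peak}) that
$$\frac{u^*}{32}\le\frac{(p^*)^2}{32}\le\|p-\chi_R*p\|^2\le\int_{|\rho|\ge1/R}|\cF f(\rho\xi)|^2d\rho\le R^N\beta.$$
This proves (\ref{goal}). \qed

\subsection{Proof of Theorem \ref{T:upper}}
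By equivariance we may take $r=1$. Let $\lambda\ge1$. Inequality (\ref{layer}) with $\tau=1/m$ and Lemmas \ref{L:ellipsoid}--\ref{L:Nash} give
$$\int_{\Sigma(\lambda)}v\le C\int_0^{1/m}\big(t+\lambda^{D/S}\log^k(2/t)\big)dt\le C\lambda^{D/S}\,\frac{\log^kn}n.$$
By Theorem \ref{T:oracle} and (\ref{bias}), the risk is at most $C(\lambda^{-2}+\lambda^{D/S}n^{-1}\log^kn)$. Choose $\lambda\asymp(n/\log^kn)^{S/(2S+D)}$. \qed

\subsection{The upper bound in Corollary \ref{C:full}}\label{S:fullupper}
Let $P$ list the monomials $\xi_1^{\alpha_1}\cdots\xi_\nu^{\alpha_\nu}$ with $|\alpha_i|\le s_i$. The class lies between $\bF(P,cr)$ and $\bF(P,Cr)$, and $|P|\asymp\prod_i(1+|\xi_i|)^{s_i}$. Integration in the variables $|\xi_i|^{d_i}$ gives $|\Sigma(\lambda)|\asymp\lambda^{1/\bar s}\log^{\ell-1}\lambda$ for large $\lambda$. Since $v\le1/m$, Theorem \ref{T:oracle} and (\ref{bias}) bound the risk by $C(r^2\lambda^{-2}+|\Sigma(\lambda)|/n)$. Choose $\lambda=(n/\log^{\ell-1}n)^{\bar s/(2\bar s+1)}$. \qed

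\subsection{The upper bound in Theorem \ref{T:wave}}
By (\ref{scaling}) we may assume that $Q(\xi)=\sum_j\pm\xi_j^2$. Write $\bF=\bF(P,1)$, $\delta=n^{-\vartheta}$ and $\mu=\delta^{-1/S}$. The definition of $\vartheta$ means that
\begin{equation}\label{mu}
\mu^{D-1}=n\,\delta^{2-2/D}.
\end{equation}

\smallskip
\textit{Step 1. A bounded kernel.} Choose a real even $\phi\in C_c^\infty(\bR\setminus\{0\})$ with $\int\phi=1$ and $\int t^j\phi(t)dt=0$ for $1\le j<2s$. The multiplier
$$\Theta(\xi):=\int\phi(t)e^{2\pi itQ(\xi)/\mu}dt$$
satisfies $|1-\Theta|\le C|Q/\mu|^{2s}=C\delta|P|^2$. If $\sigma$ is the signature of $Q$, the inverse Fourier transform of $e^{2\pi iaQ}$ is
\begin{equation}\label{Fresnel}
|2a|^{-D/2}\,e^{i\pi\sigma\,\mathrm{sgn}(a)/4}\,e^{-\pi iQ(x)/(2a)}.
\end{equation}
Hence $K:=\cF^{-1}\Theta$ has the form $K(x)=\mu^{D/2}\Psi(\mu Q(x))$, with a fixed real Schwartz function $\Psi$. For real $u\in L^1\cap L^2$ with $\|P\cF u\|_2\le2$, we get
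\begin{equation}\label{coercive}
\|u\|_2^2\le\iint K(x-y)u(x)u(y)\,dx\,dy+C\delta.
\end{equation}
The case $n=1$ shows that $\bF$ is bounded in $L^2$. By (\ref{mu}), $\|K\|_\infty\le Cn\delta$.

\smallskip
\textit{Step 2. A dispersive bound.} The kernel $K$ is not square integrable. As a substitute we integrate a dispersive estimate, as in the usual proof of Strichartz's inequalities \cite{St}. Write
$$K^2(x)=\mu^{D-1}\int\cF(\Psi^2)(a/\mu)\,e^{2\pi iaQ(x)}da.$$
Convolution with $e^{2\pi iaQ}$ has norm $1$ from $L^1$ to $L^\infty$, and norm $|2a|^{-D/2}$ on $L^2$ by (\ref{Fresnel}). We integrate the smaller of the two resulting bounds, using $D\ge3$. With $[u]:=\|u\|_1^{1-2/D}\|u\|_2^{2/D}$ and (\ref{mu}), this gives
\begin{equation}\label{disp}
\frac1n\iint K^2(x-y)u_1(x)u_2(y)\,dx\,dy\le C\delta^{2-2/D}[u_1][u_2].
\end{equation}

\smallskip
\textit{Step 3. Improving a pilot estimate.} Fix $g\in\bF$ and put
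$$T(x,y):=K(x-y)\big(\ONE\{g(y)<g(x)\}+\ONE\{g(y)\le g(x)\}\big).$$
This kernel keeps the noise of regions where $g$ is large away from regions where $g$ is small. Since $T(x,y)+T(y,x)=2K(x-y)$, the operator $Tu(x)=\int T(x,y)u(y)dy$ has the same quadratic form as convolution with $K$. Define
$$\hat T:=\frac1n\sum_{i=1}^nT(\cdot,X_i),\qquad Y:=\hat T-Tf,\qquad\|z\|_*:=\inf_{z=z_1+z_2}\big(\|z_1\|_2+\delta^{-1/2}\|z_2\|_\infty\big).$$

Enumerate a countable $L^1$-dense subset $\bF_0$ of $\bF$. Let $\tilde f$ be its first element that minimizes $f'\mapsto\|\hat T-Tf'\|_*$ over $\bF_0$ to within $\sqrt\delta$. This criterion is $L^1$-continuous, so $u=\tilde f-f$ satisfies $\|Tu\|_*\le2\|Y\|_*+\sqrt\delta$. As $\|u\|_1\le2$, inequality (\ref{coercive}) gives $\|u\|_2^2\le\|Tu\|_*(\|u\|_2+2\sqrt\delta)+C\delta$. Hence
\begin{equation}\label{mindist}
\|\tilde f-f\|_2^2\le C(\|Y\|_*^2+\delta).
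\end{equation}

\smallskip
\textit{Step 4. The noise.} Put
$$\kappa:=1+\|f-g\|_2^2/\delta,\qquad h:=\sqrt g\,\ONE\{g>\delta\},\qquad e:=\min(g,\delta)+|f-g|.$$
Then $\|h\|_2\le1$, $\|h\|_1\le\delta^{-1/2}$, $\|e\|_1\le3$ and $\|e\|_2^2\le2\delta\kappa$. If $g(y)\le g(x)$, then $f(y)\le h(x)h(y)+e(y)$. Therefore $\Var Y(x)\le V_1(x)+V_2(x)$, where
$$V_1:=\frac4n\,h\,(K^2*h),\qquad V_2:=\frac4n\,K^2*e.$$
The centered summands of $Y(x)$ are bounded by $\zeta:=C\delta\kappa^{1/(2D)}$. By (\ref{disp}), for every set $A$ of finite measure,
$$\int V_1\le C\delta,\qquad\int_AV_2\le C\zeta^2\delta^{-1/D}|A|^{1-1/D}.$$
The second bound implies that $|\{V_2>\tau\zeta^2\}|\le C\tau^{-D}/\delta$ for all $\tau>0$. Integrating (\ref{Bennett}) in $x$, we obtain
$$\bE\|(|Y|-C\zeta)_+\|_2^2\le C\int V_1+C\int\min(V_2,V_2^{D+1}\zeta^{-2D})\le C\zeta^2/\delta.$$
Thus $\bE\|Y\|_*^2\le C\zeta^2/\delta$, and (\ref{mindist}) yields $\bE\|\tilde f-f\|_2^2\le C\delta\kappa^{1/D}$.

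\smallskip
\textit{Step 5. Iteration.} Let $x_n$ be $n^\vartheta$ times the minimax risk over $\bF$ among estimators with values in $\bF_0$. Step 1 shows that $x_1<\infty$. Given $2n$ observations, compute $g$ from the first half and $\tilde f$ from the second. Step 4 and Jensen's inequality give $x_{2n}\le C(1+x_n)^{1/D}$. So $x_n$ is bounded along the powers of $2$, and hence for all $n$ by monotonicity of the minimax risk. \qed

\section{Proofs of the lower bounds}\label{S:lower}

\subsection{An auxiliary result}

\begin{lemma}\label{L:lower}
Let $P$ be any polynomial map. There is $\eta_0\in(0,1]$ such that the following holds for each $a\ge1$, with $c>0$ and $n_0$ depending on $P$ and $a$. Let $n\ge n_0$, $\epsilon>0$ and $0<\eta\le\eta_0$ satisfy
$$\epsilon^2\log n\le\eta^D\le n\epsilon^2/\log n.$$
Suppose that a measurable set $\Gamma=-\Gamma\subset B(n^a\eta)$ has $|\Gamma|\ge n\epsilon^2/a$, and that $|P|\le a/\epsilon$ on $\Gamma+B(D\eta)$. Then $\cR_n(P,1)\ge c\epsilon^2$.
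\end{lemma}

\begin{proof}
\textit{Step 1. The base density.} Fix a Schwartz pdf $\varphi$ with $\cF\varphi$ supported in $B(1/3)$, and put $f_0=\eta^D\varphi(\eta\,\cdot)$. Then $\|f_0\|_2^2\asymp\eta^D$, and $\|P\cF f_0\|_2\le1/2$ if $\eta_0$ is small.

\smallskip
\textit{Step 2. The frequencies.} Tile $\bR^D$ by cubes of side $\eta$ centered on $\eta\mathbb Z^D$. At least $n\epsilon^2/(a\eta^D)$ of them meet $\Gamma$. Among their centers choose a set $\Lambda$ with $\Lambda\cap(-\Lambda)=\emptyset$ and cardinality $J:=\lfloor n\epsilon^2/(3a\eta^D)\rfloor$. Note that $c\log n\le J\le n/\log n$. Both $\cF f_0$ and $\cF(f_0^2)$ vanish at the nonzero lattice points. So the functions $\cos(2\pi l\cdot x)$, $l\in\Lambda$, are centered and orthogonal with mean square $1/2$, under each of the pdf's $f_0$ and $f_0^2/\|f_0\|_2^2$.

\smallskip
\textit{Step 3. The alternatives.} For $\omega\in\{-1,1\}^\Lambda$ and a small constant $\kappa>0$, put
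$$F_\omega(x):=\frac\kappa{\sqrt n}\sum_{l\in\Lambda}\omega_l\cos(2\pi l\cdot x),\qquad f_\omega:=f_0(1+F_\omega).$$
In the variable $\eta x$, $F_\omega$ is a trigonometric polynomial of degree at most $2n^a$. By the Salem--Zygmund inequality \cite[Chapter 6]{Ka}, at least half of the $\omega$ satisfy $\|F_\omega\|_\infty\le C\kappa(J\log n/n)^{1/2}\le1$. For these $\omega$, $f_\omega$ is a pdf. The spectrum of $f_0F_\omega$ lies in $\Gamma+B(D\eta)$, and
$$\|f_0F_\omega\|_2^2=\|f_0\|_2^2\,\frac{\kappa^2J}{2n}\asymp\kappa^2\epsilon^2.$$
Hence $f_\omega\in\bF(P,1)$ if $\kappa$ is small.

\smallskip
\textit{Step 4. Separation and information.} A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ points. Among the sign vectors kept in Step 3 we can therefore select at least $e^{J/8}/2$ at mutual Hamming distance at least $J/4$. By orthogonality, the corresponding pdf's and $f_0$ are at mutual $L^2$-distance at least $c\kappa\epsilon$. Finally, $n\,\mathrm{KL}(f_\omega,f_0)\le n\int f_0F_\omega^2=\kappa^2J/2$. Fano's method applies for small $\kappa$ and large $n$.
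\end{proof}

\subsection{Proof of Theorem \ref{T:minimax}}
The upper bound is Theorem \ref{T:upper} with $S_*=S$. For the lower bounds, (\ref{scaling}) lets us take $r=1$. Put $b:=2/(2S-1)$, so that $b>1/S$ and $b(S-1)<1$. Let $\Gamma:=\Sigma(\lambda)\cap B(\lambda^b)$, with $\lambda$ large. Since $|\nabla P|\le C\lambda$ on $B(\lambda^b+D)$, we have $|P|\le C\lambda$ on $\Gamma+B(D)$. By (\ref{volume}),
$$|\Gamma|=\lambda^{D/S}\Phi(\lambda^{b-1/S})\asymp\lambda^\gamma\log^k\lambda,\qquad\gamma:=\frac DS+\Big(b-\frac1S\Big)(D-S\alpha).$$
Take $\lambda=(n/\log^kn)^{1/(2+\gamma)}$, $\epsilon=1/\lambda$ and $\eta=\eta_0$. Then $|\Gamma|\asymp n\epsilon^2$, and Lemma \ref{L:lower} gives
$$\cR_n(P,1)\ge c\,(\log^kn/n)^{2/(2+\gamma)}.$$
If $P$ is admissible, then $\gamma=D/S$, which proves (i). Otherwise $\gamma>D/S$, which proves (ii). \qed

\subsection{The lower bounds in Corollary \ref{C:full} and Theorem \ref{T:wave}}
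For the corollary, take $P$ and $\lambda$ from Section \ref{S:fullupper}. Then $|P|\le C\lambda$ on $\Sigma(\lambda)+B(D)$ and $|\Sigma(\lambda)|\asymp n\lambda^{-2}$. Apply Lemma \ref{L:lower} to $P/(cr)$, with $\Gamma=\Sigma(\lambda)$, $\epsilon=1/\lambda$ and $\eta=\eta_0$.

For the theorem we let the base density spread out. Put
$$\epsilon^2=(n\log n)^{-\vartheta},\qquad\mu=\epsilon^{-1/s},\qquad\eta^D=\epsilon^2\log n,\qquad\Gamma=\{|Q|\le\mu\}\cap B(\mu/\eta).$$
On $\Gamma+B(D\eta)$ we have $|Q|\le C\mu$, and so $|P|\le C/\epsilon$. The set $\Gamma$ contains the $c\eta$-neighborhood of the part of the cone $\{Q=0\}$ on which $\mu/(4\eta)\le|\xi|\le\mu/(2\eta)$. By (\ref{mu}), with $n\log n$ in place of $n$,
$$|\Gamma|\ge c\,\eta\,(\mu/\eta)^{D-1}=c\,n\epsilon^2(\log n)^{2/D}.$$
Lemma \ref{L:lower} gives $\cR_n(P,1)\ge c\epsilon^2$. \qed

\subsection{Proof of Theorem \ref{T:negative}}
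(i) Let $P_0(\xi)=\xi^{\otimes S}$, so that $|P_0|=|\xi|^S$. Then $\bF(P\circ g,r)\supset\bF(P_0,r/\|P\circ g\|)$. By (\ref{scaling}),
$$\cR_n(P,r)\ge(r/\|P\circ g\|)^{2D/(2S+D)}\,\cR_n(P_0,1).$$
The last factor is positive, by Theorem \ref{T:minimax} and monotonicity in $n$. Let $\|P\circ g\|\to0$.

(ii) Take $f_0$ as in Lemma \ref{L:lower}, with $\eta$ so small that $f_0\in\bF(P\circ g_j,1)$ for all $j$. The pdf's $f_j$ with $\cF f_j=\cF f_0\circ g_j^{-1}$ belong to $\bF(P,1)$, and $\|f_j\|_2=\|f_0\|_2$. The shortest axis of $g_jB(1)$ tends to $0$, so
$$\|K*f_j\|_2^2\le\int_{g_jB(1)}|\cF K|^2\to0.$$
The squared bias $\|K*f_j-f_j\|_2^2$ thus tends to $\|f_0\|_2^2$, whatever $K$ is. \qed

\subsection{Proof of Corollary \ref{C:mixed}}
Assume (\ref{balance}) and normalize $\|\pi_i\|\le1$. Up to a null set, $B(1)$ is partitioned into cells on which $2^{-j_i-1}<|\pi_i\xi|\le2^{-j_i}$, with integers $j_i\ge0$. For a given cell, relabel so that $j_1\ge\dots\ge j_\nu\ge j_{\nu+1}:=0$, and put $U_i=\bigcap_{l\le i}\ker\pi_l$. On the cell, $\dist(\xi,U_i)\le C2^{-j_i}$. By (\ref{balance}), $\codim U_i\ge(D/S)(s_1+\dots+s_i)$. So the volume of the cell is at most
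$$C2^{-\sum_i(j_i-j_{i+1})\codim U_i}\le C2^{-(D/S)\sum_is_ij_i}.$$
As $|P|\asymp2^{-\sum_is_ij_i}$ there, $|P|^{-a}$ is integrable on $B(1)$ for $0<a<D/S$. Thus $P$ is admissible.

Suppose that (\ref{balance}) fails for $U$. Let $d=\codim U$, and let $s$ be the left side of (\ref{balance}). Let $g_t\in\SL$ multiply $U$ by $t^d$ and $U^\perp$ by $t^{d-D}$. Then $\|P\circ g_t\|\le Ct^{dS-Ds}\to0$ as $t\to\infty$, and Theorem \ref{T:negative}(i) applies.

For coordinate blocks, (\ref{balance}) reduces to $s_i\le Sd_i/D$ for all $i$, and summation over $i$ forces equality. In the variables $y_i=|\xi_i|^{d_i}$, the estimate $|\{y\in[0,1]^\nu:\prod_iy_i\le t\}|\asymp t\log^{\nu-1}(1/t)$ then gives $k=\nu-1$. Finally, if $\nu\ge2$, take $U=\ker\pi_i$ with $s_i/d_i$ maximal. Then $\|P\circ g_t\|$ stays bounded as $t\to\infty$, as Theorem \ref{T:negative}(ii) requires. \qed

\section{Final remarks}\label{S:final}

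\subsection{Other symbols}
The condition $\inf_g\|P\circ g\|>0$ is semistability in the sense of geometric invariant theory. Its link with log canonical thresholds is known in complex algebraic geometry; see \cite{Ha}. By Theorem \ref{T:negative}, semistability is necessary for uniformly consistent estimation. We have proved that it is sufficient for mixed derivatives, for all symbols in the plane and for powers of real quadratic forms. We do not know whether it is always sufficient, and we have no formula for the exponent of a general non-admissible symbol. The logarithmic gap in Theorem \ref{T:wave} also remains open.

\subsection{Other risks}
Our proofs use Plancherel's theorem, and all statements concern $L^2$-risk under an $L^2$ constraint. The adaptation we obtain is to the operator, its order, the radius and the coordinates. Adaptation between different integrability indices, which is the form of the question posed in \cite[Section 6.1]{CGP}, is not treated here.

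\end{document}
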